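\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\numberwithin{equation}{section}
\title{\bf One-Step Decoupling for Backward Linear-Quadratic Mean Field Games and Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad Si and Shi stated feedback formulas for the decentralized Nash equilibrium and social optimum of $N$ agents governed by linear backward stochastic differential equations. We give a short self-contained proof of a corrected form of their theorem. It rests on an elementary lemma on Riccati equations and one invertible change of variables, and it serves the game and the team alike. Apart from misprints, the statement needs three amendments. The control weight is taken uniformly positive. For the game, the Riccati equations of the mean must be solvable, and we give a necessary and sufficient condition for this. The terminal values must satisfy a symmetry condition; arbitrary terminal values are handled by one more pair of Riccati equations, which is always solvable for the team. Counterexamples show that none of the three amendments can be omitted.

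\vspace{2mm}

\noindent{\bf Keywords:}\quad Mean field game, mean field team, backward stochastic differential equation, Riccati equation, dichotomy transformation

\vspace{2mm}

\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10, 49N80, 91A23

\section{Introduction}

Mean field games \cite{HMC,LL} describe many agents who interact through an average of their states. The usual theory passes to an infinite population and returns an approximate equilibrium. Wang et al.\ \cite{WZFL} showed that in a linear-quadratic (LQ) model one can keep the population finite and compute an exact equilibrium among strategies that use only private information. Their finite-horizon result assumes that a nonsymmetric Riccati equation is solvable. Such equations may blow up, and LQ mean field games may have no equilibrium \cite{BSYY}.

In the cooperative version, called the team or social optima problem, the agents minimize the sum of their costs. For LQ teams we refer to \cite{HCM} for large populations and to \cite{AM,WZFL} for finite ones.

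When the terminal state is prescribed, the dynamics become a backward stochastic differential equation (BSDE) \cite{PP}. Lim and Zhou \cite{LZ} solved the LQ control problem for a BSDE. Li et al.\ \cite{LSX} added mean field terms, and Sun et al.\ \cite{SWX} allowed indefinite weights. In all three works the main Riccati equation is solved through a limit of forward stochastic control problems.

Si and Shi \cite{SS} brought these lines together. Their main result gives the decentralized optimal strategies of a finite backward population in feedback form, for the game \cite[Theorem 3.2]{SS} and for the team \cite[Theorem 4.2]{SS}. They derive a Hamiltonian system, filter its adjoint equation, and decouple it twice, each time matching coefficients separately for the mean and the fluctuation. Solvability of the Riccati equations is quoted from \cite{LSX,LZ}. We know of no other proof.

This paper gives a shorter proof, which quotes nothing from control or filtering theory. Its contributions are the following.
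\begin{itemize}
\item One lemma on ordinary differential equations solves all the Riccati equations with positive semidefinite weights (Lemma \ref{lem:ric}). It replaces the argument of \cite[Section 4]{LSX}, which needs forward stochastic LQ theory, a two-parameter family of control problems, an inversion and two limits.
\item One invertible change of variables replaces the two decouplings (Proposition \ref{prop:dec}). It gives existence, uniqueness and the feedback formula together, and it proves that the inverse matrices in the formula exist. No filtering step is needed, and the team differs from the game only in its weights.
\item The statements in \cite{SS} are false as printed (Section 5), so we prove them in amended form, with a uniformly positive control weight and with the misprints in Remarks \ref{rem:game} and \ref{rem:team} corrected. For the game, solvability of the two Riccati equations of the mean is part of the conclusion in \cite{SS}, but it can fail. We characterize when it holds, and prove the formula in all those cases for symmetric terminal values (Assumption \ref{A2}). For the team, the same formula holds for symmetric terminal values, even without the two additional sign conditions of \cite{SS}.
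\item With a third pair of Riccati equations the same proof covers arbitrary terminal values. This pair is always solvable for the team, and is subject to the same criterion for the game.
\end{itemize}

The ingredients have classical sources. Diagonalizing a deterministic Hamiltonian system by two Riccati solutions is the dichotomy transformation of Wilde and Kokotovi\'c \cite{WK}; see \cite{YZZ} for a recent version. What makes it work here is the identity \eqref{diff} for the diffusion terms. The splitting of the state combines those of \cite{Yong} and \cite{AM}. Reading a Riccati equation as a Lyapunov equation, and linearizing it by Radon's lemma, are standard devices \cite{AFIJ}; a general theory of rational matrix equations is developed in \cite{DFHM}. The variational argument is the usual one, as in \cite{SS,SWX}.

Section 2 sets up the two problems. Section 3 contains the proof for the game, and Section 4 applies it to the team. Section 5 gives the counterexamples, and Section 6 concludes.

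\section{Problem formulation}

Fix $T>0$ and independent real Brownian motions $W_1,\dots,W_N$ on a complete probability space. Let $\{\mathcal F^k_t\}$ be the augmented filtration of $W_k$, and let $L^2_{\mathcal F^k}(0,T;\mathbb R^n)$ be the space of square-integrable processes that are progressively measurable for it. We write $I$ for the identity matrix and $\|x\|_Q^2=\langle Qx,x\rangle$. The notation $P\geqslant0$ means that $P$ is symmetric and positive semidefinite. Solutions of ordinary differential equations are absolutely continuous, and the time variable is usually omitted.

Agent $k$ chooses $u_k\in\mathcal U_k^{ad}:=L^2_{\mathcal F^k}(0,T;\mathbb R^r)$. Its state is the $\mathcal F^k$-adapted solution $(x_k,z_k)$ of
\begin{equation}\label{state}
dx_k=(Ax_k+Bu_k+Cz_k+f)\,dt+z_k\,dW_k,\qquad x_k(T)=\xi_k,
\end{equation}
where $\xi_k$ is an $\mathcal F^k_T$-measurable, square-integrable random vector in $\mathbb R^n$. With $x^{(N)}=\frac1N\sum_jx_j$, its cost is
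\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_k(u)&=\frac12\E\int_0^T\Big(\|x_k-\Gamma_1x^{(N)}-\eta_1\|_Q^2+\|u_k\|_R^2+\|z_k\|_H^2\Big)dt\\
&\quad+\frac12\E\|x_k(0)-\Gamma_0x^{(N)}(0)-\eta_0\|_G^2 .
\end{aligned}
\end{equation}

\begin{Problem}{\bf (PG)}
Find a Nash equilibrium, that is, $u^*\in\prod_k\mathcal U^{ad}_k$ such that each $u_k^*$ minimizes $\mathcal J_k$ over $\mathcal U_k^{ad}$ when the other controls $u_j^*$ are held fixed.
\end{Problem}

\begin{Problem}{\bf (PS)}
Find a social optimum, that is, a minimizer of $\mathcal J_{soc}=\sum_k\mathcal J_k$ over $\prod_k\mathcal U^{ad}_k$.
\end{Problem}

\begin{Assumption}\label{A1}
The matrix functions $A,B,C,\Gamma_1,Q,H,R$ are deterministic, measurable and bounded, $f,\eta_1\in L^2(0,T;\mathbb R^n)$, and $\Gamma_0,G,\eta_0$ are constant. Moreover $Q,H,G\geqslant0$, and $R-\delta I\geqslant0$ for some $\delta>0$.
\end{Assumption}

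The next assumption is used only where it is mentioned.

\begin{Assumption}\label{A2}
Either the pairs $(\xi_k,W_k)$ all have the same law, or $C=0$ and the vectors $\E\xi_k$ are all equal.
\end{Assumption}

In \cite{SS} it is assumed only that $R>0$ and that the $\xi_k$ have the same law. Examples \ref{ex:iid} and \ref{ex:R} show that neither is enough.

We treat all agents together. Let $\mathbb L=\prod_kL^2_{\mathcal F^k}(0,T;\mathbb R^n)$. Matrices act on each component of a tuple, a deterministic vector is identified with the tuple that repeats it, and $b\,dW$ means $(b_k\,dW_k)_k$. An \emph{It\^o tuple} is a process $y$ with deterministic $y(0)$ and $dy=a\,dt+b\,dW$, where $a,b\in\mathbb L$.

Put $\bar y=\frac1N\sum_j\E y_j$. Three deterministic $n\times n$ matrices define an operator $\bX=[X_1,X_2,X_3]$, called a \emph{triple}, by
\begin{equation}\label{triple}
(\bX y)_k=X_1(y_k-\E y_k)+X_2\bar y+X_3(\E y_k-\bar y).
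\end{equation}
The three parts of $y$ in \eqref{triple} are given by complementary projections that commute with deterministic matrices. Hence triples are added, multiplied and inverted entry by entry, and a matrix $X$ acts as $[X,X,X]$. Expectations have no martingale part, so for a triple that is Lipschitz in $t$,
\begin{equation}\label{product}
dy=a\,dt+b\,dW\quad\Longrightarrow\quad d(\bX y)=(\dot\bX y+\bX a)\,dt+X_1b\,dW.
\end{equation}

A linear SDE or BSDE for an It\^o tuple has a unique solution if its coefficients are bounded triples, its free terms lie in $\mathbb L$, and its initial or terminal value is as above. This is the standard contraction argument (cf.\ \cite{PP,BLP}). Indeed, with $\|y\|_\lambda^2=\E\int_0^Te^{\lambda t}|y|^2dt$ and $\lambda>1$, It\^o's formula gives
$$
(\lambda-1)\|y\|_{-\lambda}^2\leqslant\|a\|_{-\lambda}^2+\|b\|_{-\lambda}^2\ \text{ if }y(0)=0,\qquad
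\tfrac\lambda2\|y\|_\lambda^2+\|b\|_\lambda^2\leqslant\tfrac2\lambda\|a\|_\lambda^2\ \text{ if }y(T)=0.
$$
So the Picard map, defined in the backward case by martingale representation for each $W_k$, is a contraction for large $\lambda$.

\section{Mean field game problem}

The weights of the game are
\begin{equation}\label{weights}
Q_3=\Big(I-\frac{\Gamma_1}N\Big)^{\!\top}Q,\qquad Q_2=Q_3(I-\Gamma_1),\qquad Q_1=\Big(1-\frac1N\Big)Q_3+\frac1NQ_2,\qquad q=Q_3\eta_1 .
\end{equation}
Define $G_1,G_2,G_3,g$ in the same way from $G,\Gamma_0,\eta_0$, and put $\bQ=[Q_1,Q_2,Q_3]$ and $\bG=[G_1,G_2,G_3]$. Note that $Q_1=(I-\Gamma_1/N)^\top Q(I-\Gamma_1/N)\geqslant0$, and likewise $G_1\geqslant0$.

We begin with the optimality condition, which we obtain directly in decentralized form.

\begin{Theorem}\label{thm:ham}
Let Assumption \ref{A1} hold. Then $u$ is a Nash equilibrium if and only if $u=-R^{-1}B^\top p$ for a solution $(x,z,p)\in\mathbb L^3$ of the Hamiltonian system
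\begin{equation}\label{H}
\left\{\begin{aligned}
dx&=(Ax-BR^{-1}B^\top p+Cz+f)\,dt+z\,dW,&\quad x(T)&=\xi,\\
dp&=(-A^\top p-\bQ x+q)\,dt-(C^\top p+Hz)\,dW,&\quad p(0)&=g-\bG x(0).
\end{aligned}\right.
\end{equation}
\end{Theorem}

\begin{proof}
Let $u$ be admissible with state $(x,z)$, and let $p$ solve the second line of \eqref{H}. Adding $v\in\mathcal U^{ad}_k$ to $u_k$ changes only the state of agent $k$, by the solution of
$$
d\Delta x=(A\Delta x+Bv+C\Delta z)\,dt+\Delta z\,dW_k,\qquad\Delta x(T)=0.
$$
The derivative of $\mathcal J_k$ in this direction is
\begin{equation}\label{derivative}
\E\int_0^T\Big(\langle\ell_k,\Delta x\rangle+\langle Ru_k,v\rangle+\langle Hz_k,\Delta z\rangle\Big)dt+\langle\ell_k^0,\Delta x(0)\rangle,
\end{equation}
where
\begin{equation}\label{ell}
\ell_k=Q_3(x_k-x^{(N)})+Q_2x^{(N)}-q,
\end{equation}
and $\ell_k^0$ is the same expression in $G_3,G_2,g$ and $x(0)$.

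For $j\ne k$ the process $x_j$ is independent of $\Delta x$, so in \eqref{derivative} it may be replaced by $\E x_j$. This turns $x^{(N)}$ into $\bar x+(x_k-\E x_k)/N$. Hence it turns $\ell_k$ into $(\bQ x)_k-q$, and $\ell_k^0$ into $-p_k(0)$. It\^o's formula for $\langle p_k,\Delta x\rangle$ gives
$$
-\langle p_k(0),\Delta x(0)\rangle=\E\int_0^T\Big(\langle B^\top p_k,v\rangle-\langle(\bQ x)_k-q,\Delta x\rangle-\langle Hz_k,\Delta z\rangle\Big)dt.
$$
Therefore \eqref{derivative} equals $\E\int_0^T\langle Ru_k+B^\top p_k,v\rangle\,dt$. Since $\mathcal J_k$ is convex in $u_k$, the control $u_k$ minimizes it exactly when $Ru_k+B^\top p_k=0$.
\end{proof}

\begin{Remark}\label{rem:filter}
The adjoint process $p_k^*$ of \cite[Theorem 3.1]{SS} is defined with $\ell_k$ itself in place of $(\bQ x)_k-q$. If we skip the replacement of $x_j$ by $\E x_j$, the same computation gives the derivative $\E\int_0^T\langle Ru_k+B^\top p_k^*,v\rangle\,dt$. It vanishes for all $v$ exactly when $u_k=-R^{-1}B^\top\E[p_k^*\mid\mathcal F^k_t]$. This proves that theorem too, although we shall not need it.
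\end{Remark}

Next consider, for $i=1,2,3$, the Riccati equations
\begin{align}
\dot\Sigma_i&=A\Sigma_i+\Sigma_iA^\top+\Sigma_iQ_i\Sigma_i-S,&\Sigma_i(T)&=0,\label{Sigma}\\
\dot\Pi_i&=-\Pi_iA-A^\top\Pi_i+\Pi_iS\Pi_i-Q_i,&\Pi_i(0)&=-G_i,\label{Pi}
\end{align}
where
\begin{equation}\label{LS}
L=(I+\Sigma_1H)^{-1},\qquad S=BR^{-1}B^\top+CL\Sigma_1C^\top .
\end{equation}
For $i=1$, equation \eqref{Sigma} involves only $\Sigma_1$. Once it is solved, $S$ is a known coefficient in the other five equations. To match \cite{SS}, we also write
$$
\Sigma=\Sigma_1,\qquad K=\Sigma_2,\qquad\Pi=\Pi_1,\qquad M=\Pi_2.
$$

\begin{Lemma}\label{lem:ric}
Let $A,C,D,H,Q$ be any bounded measurable $n\times n$ matrix functions with $D,H,Q\geqslant0$, and let $P_T\geqslant0$. Then
\begin{equation}\label{P}
\dot P=AP+PA^\top+PQP-D-C(I+PH)^{-1}PC^\top,\qquad P(T)=P_T,
\end{equation}
has a unique solution on $[0,T]$. It satisfies $P\geqslant0$ and $(I+PH)^{-1}P\geqslant0$, and $(I+PH)^{-1}$ is bounded.
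\end{Lemma}

\begin{proof}
For $P\geqslant0$ we have $\det(I+PH)=\det(I+P^{1/2}HP^{1/2})\geqslant1$, and
$$
\Psi(P):=(I+PH)^{-1}P=P^{1/2}(I+P^{1/2}HP^{1/2})^{-1}P^{1/2}
$$
satisfies $0\leqslant\Psi(P)\leqslant P$. By the determinant bound, $(I+PH)^{-1}$ is bounded and Lipschitz in $P$, uniformly in $t$, on a neighborhood in $\mathbb R^{n\times n}$ of each positive semidefinite matrix. So if \eqref{P} has a positive semidefinite solution, it has no other solution.

To find one, replace $\Psi(P)$ in \eqref{P} by $\Psi(P^+)$, where $P^+$ is the positive part of the symmetric matrix $P$. The map $P\mapsto P^+$ is the Euclidean projection onto a closed convex cone, hence Lipschitz. The new equation therefore has a maximal symmetric solution to the left of $T$. Along this solution,
$$
\dot P=FP+PF^\top-V,\qquad F:=A+\tfrac12PQ,\qquad V:=D+C\Psi(P^+)C^\top\geqslant0.
$$
Let $\dot\Phi=-\Phi F$ and $\Phi(T)=I$. Then $\Phi$ is invertible and
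$$
\Phi(t)P(t)\Phi(t)^\top=P_T+\int_t^T\Phi V\Phi^\top ds\geqslant0.
$$
Thus $P=P^+$, and $P$ solves \eqref{P}. Since $PQP\geqslant0$ and $\Psi(P)\leqslant P$, taking traces gives $-\frac d{dt}\tr P\leqslant c(1+\tr P)$ for a constant $c$. By Gronwall's inequality $P$ stays bounded, so it exists on all of $[0,T]$.
\end{proof}

The lemma, with $Q_1$ for $Q$ and $D=BR^{-1}B^\top$, yields $\Sigma\geqslant0$. It also shows that $L$ and $S$ are bounded, that $S\geqslant0$, and that $L\Sigma=\Sigma L^\top$. The other five equations are locally Lipschitz, so each has at most one solution. The next result decides when they have one. Parts (ii) and (iii) are needed only for a game whose weights are not positive semidefinite. Put
$$
\mathcal H_i=\begin{pmatrix}A&-S\\-Q_i&-A^\top\end{pmatrix}.
$$

\begin{Proposition}\label{prop:ric}
Let Assumption \ref{A1} hold, and fix $i\in\{1,2,3\}$.

(i) If $Q_i,G_i\geqslant0$, then \eqref{Sigma} and \eqref{Pi} are solvable on $[0,T]$. This always applies to $i=1$.

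(ii) Let $\binom XY$ and $\binom{\tilde X}{\tilde Y}$ be the $2n\times n$ solutions of the linear equation $\dot Z=\mathcal H_iZ$ with $Z(T)=\binom0I$ and $Z(0)=\binom I{-G_i}$, respectively. Then \eqref{Sigma} and \eqref{Pi} are both solvable on $[0,T]$ if and only if
\begin{equation}\label{det}
\det Y(t)\,\det\tilde X(t)\neq0\qquad\text{for all }t\in[0,T].
\end{equation}

(iii) Condition \eqref{det} holds if $Q_i+Q_i^\top\geqslant0$ and $G_i+G_i^\top\geqslant0$.
\end{Proposition}

\begin{proof}
(i) With $S$ known, \eqref{Sigma} is \eqref{P} with $C=0$ and $D=S$. The equation for $P(t)=-\Pi_i(T-t)$ is \eqref{P} with $C=0$, $P_T=G_i$, and $(A,Q,D)$ replaced by $(A^\top,S,Q_i)(T-t)$.

(ii) This is Radon's lemma. If \eqref{det} holds, differentiation shows that $XY^{-1}$ and $\tilde Y\tilde X^{-1}$ are solutions. Conversely, given solutions, define invertible matrices $U,\tilde U$ by
$$
\dot U=-(A^\top+Q_i\Sigma_i)U,\quad U(T)=I,\qquad\quad\dot{\tilde U}=(A-S\Pi_i)\tilde U,\quad\tilde U(0)=I.
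$$
Then $\binom{\Sigma_iU}{U}$ and $\binom{\tilde U}{\Pi_i\tilde U}$ solve $\dot Z=\mathcal H_iZ$ with the stated data. Hence $Y=U$ and $\tilde X=\tilde U$.

(iii) We use the familiar monotonicity argument (cf.\ \cite{HP}). Every vector solution $(a,b)$ of the linear equation satisfies
$$
\tfrac d{dt}\langle a,b\rangle=-\langle Sb,b\rangle-\langle Q_ia,a\rangle\leqslant0.
$$
If $Y(s)c=0$, take $(a,b)=(Xc,Yc)$ on $[s,T]$. If $\tilde X(s)c=0$, take $(a,b)=(\tilde Xc,\tilde Yc)$ on $[0,s]$. In both cases $\langle a,b\rangle\leqslant0$ at the left endpoint and $a=0$ at the right endpoint. This forces $Sb=0$ almost everywhere on the interval. So $\dot a=Aa$, and $a\equiv0$ there. In the second case $c=a(0)=0$. In the first case $\dot b=-A^\top b$ and $b(s)=0$, so $c=b(T)=0$.
\end{proof}

We now decouple \eqref{H} in a single step. Write $\bS=[\Sigma_1,\Sigma_2,\Sigma_3]$ and $\bP=[\Pi_1,\Pi_2,\Pi_3]$. The particular form \eqref{weights} of the weights plays no role here.

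\begin{Proposition}\label{prop:dec}
Let Assumption \ref{A1} hold. Let $\bQ(\cdot),\bG$ be any bounded triples with $Q_1,G_1\geqslant0$, let $q\in L^2(0,T;\mathbb R^n)$ and $g\in\mathbb R^n$, and suppose that \eqref{Sigma} and \eqref{Pi} are solvable on $[0,T]$ for $i=2,3$. Then $I-\bP\bS$ has a bounded inverse, and the BSDE
\begin{equation}\label{phi}
d\varphi=\big[(A+\bS\bQ)\varphi+CL\beta+f-\bS q\big]dt+\beta\,dW,\qquad\varphi(T)=\xi,
\end{equation}
and the SDE
\begin{equation}\label{zeta}
\left\{\begin{aligned}
d\zeta&=\big[(\bP S-A^\top)\zeta-\bP(CL\beta+f)+q\big]dt\\
&\quad-\big[(\Pi+H)L\beta+(I-\Pi\Sigma)L^\top C^\top(I-\bP\bS)^{-1}(\bP\varphi+\zeta)\big]dW,\\
\zeta(0)&=g,
\end{aligned}\right.
\end{equation}
have unique solutions. System \eqref{H} has a unique solution, and it is determined by
\begin{equation}\label{relations}
x=\bS p+\varphi,\qquad p=\bP x+\zeta,\qquad z=L(\beta-\Sigma C^\top p).
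\end{equation}
\end{Proposition}

\begin{proof}
Set
$$
\Theta=\begin{pmatrix}I&-\bS\\-\bP&I\end{pmatrix},\qquad
\mathcal H=\begin{pmatrix}A&-S\\-\bQ&-A^\top\end{pmatrix},\qquad
\mathcal D=\begin{pmatrix}A+\bS\bQ&0\\0&\bP S-A^\top\end{pmatrix}.
$$
Then
\begin{equation}\label{key}
\dot\Theta+\Theta\mathcal H=\mathcal D\Theta,
\end{equation}
because the diagonal blocks agree and the off-diagonal blocks are \eqref{Sigma} and \eqref{Pi}. In each entry $i$ of the triples, Liouville's formula applied to \eqref{key} gives $\frac d{dt}\det\Theta_i=\tr(\mathcal D_i-\mathcal H_i)\det\Theta_i$. Now $\det\Theta_i=\det(I-\Pi_i\Sigma_i)$ equals $1$ at $T$, so it never vanishes. Thus $\Theta^{-1}$ and $(I-\bP\bS)^{-1}$ exist and are Lipschitz in $t$. The linear equations \eqref{phi} and \eqref{zeta} are then uniquely solvable, in this order.

By \eqref{product}, the map
$$
\binom xp\longmapsto\binom\varphi\zeta=\Theta\binom xp
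$$
is a bijection on pairs of It\^o tuples, and $p=(I-\bP\bS)^{-1}(\bP\varphi+\zeta)$. It remains to show that $(x,p)$ solves \eqref{H} exactly when its image solves \eqref{phi}--\eqref{zeta}. Denote the diffusion coefficients of $x,p,\varphi,\zeta$ by $z,w,\beta,\gamma$.

\emph{Boundary values.} We have $\varphi(T)=x(T)$ and $\zeta(0)=p(0)+\bG x(0)$, so the boundary conditions are equivalent.

\emph{Diffusions.} By \eqref{product}, $\beta=z-\Sigma w$ and $\gamma=w-\Pi z$. With $\rho=w+Hz$ these read $L\beta=z-L\Sigma\rho$ and $\gamma=\rho-(\Pi+H)z$. Since $L\Sigma=\Sigma L^\top$ and $(I+H\Sigma)L^\top=I$, we obtain
\begin{equation}\label{diff}
\gamma+(\Pi+H)L\beta=\rho-(\Pi+H)\Sigma L^\top\rho=(I-\Pi\Sigma)L^\top\rho .
\end{equation}
The matrix $(I-\Pi\Sigma)L^\top$ is invertible. So $\gamma$ has the value prescribed in \eqref{zeta} exactly when $\rho=-C^\top p$, that is, when $w$ has the value prescribed in \eqref{H}. In that case $z=L(\beta-\Sigma C^\top p)$.

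\emph{Drifts.} With this $z$, the drift prescribed in \eqref{H} is $\mathcal H\binom xp+\binom{CL\beta+f}q$. By \eqref{product} and \eqref{key}, the pair $(x,p)$ has this drift exactly when $(\varphi,\zeta)$ has the drift $\mathcal D\binom\varphi\zeta+\Theta\binom{CL\beta+f}q$. This is the drift prescribed in \eqref{phi}--\eqref{zeta}.
\end{proof}

The equations of \cite{SS} arise when $(Q_3,G_3)$ is replaced by $(Q_2,G_2)$. Then $\bS=[\Sigma,K,K]$ and $\bP=[\Pi,M,M]$, and \eqref{phi}--\eqref{zeta} become
\begin{equation}\label{phik}
\left\{\begin{aligned}
d\varphi_k&=\big[(A+\Sigma Q_1)\varphi_k+(KQ_2-\Sigma Q_1)\E\varphi_k+CL\beta_k-Kq+f\big]dt+\beta_k\,dW_k,\\
\varphi_k(T)&=\xi_k,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{zetak}
\left\{\begin{aligned}
d\zeta_k&=\big[(\Pi S-A^\top)\zeta_k-\Pi CL\beta_k+(M-\Pi)(S\E\zeta_k-CL\E\beta_k)-Mf+q\big]dt\\
&\quad-\big[(\Pi+H)L\beta_k+(I-\Pi\Sigma)L^\top C^\top p_k\big]dW_k,\qquad\zeta_k(0)=g,\\
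p_k&=(I-\Pi\Sigma)^{-1}\big[\Pi(\varphi_k-\E\varphi_k)+\zeta_k-\E\zeta_k\big]+(I-MK)^{-1}(M\E\varphi_k+\E\zeta_k).
\end{aligned}\right.
\end{equation}
We say that a strategy has \emph{equal means} if its state satisfies $\E x_1=\dots=\E x_N$ on $[0,T]$. We can now state the main theorem for the game.

\begin{Theorem}\label{thm:game}
Let Assumption \ref{A1} hold.

(i) The equations for $\Sigma$ and $\Pi$ have unique solutions on $[0,T]$. The same is true of $K$ and $M$ if and only if \eqref{det} holds for $i=2$. It holds, in particular, if $Q_2+Q_2^\top\geqslant0$ and $G_2+G_2^\top\geqslant0$.

(ii) Suppose that \eqref{det} holds for $i=2$. Then \eqref{phik} and \eqref{zetak} have unique solutions. So does the closed-loop BSDE obtained from \eqref{state} with the feedback
\begin{equation}\label{feedback}
u_k^*=-R^{-1}B^\top\big[\Pi x_k^*+(M-\Pi)\E x_k^*+\zeta_k\big],
\end{equation}
and its mean satisfies
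\begin{equation}\label{mean}
\tfrac d{dt}\E x_k^*=(A-SM)\E x_k^*-S\E\zeta_k+CL\E\beta_k+f,\qquad\E x_k^*(T)=\E\xi_k .
\end{equation}
Every Nash equilibrium with equal means coincides with $u^*$. Under Assumption \ref{A2}, $u^*$ is a Nash equilibrium with equal means.

(iii) Suppose that \eqref{det} holds for $i=2,3$. Then for arbitrary terminal values there is exactly one Nash equilibrium. With $\zeta$ given by \eqref{phi}--\eqref{zeta}, it is generated by the feedback
\begin{equation}\label{feedback3}
u_k=-R^{-1}B^\top\big[\Pi(x_k-\E x_k)+M\bar x+\Pi_3(\E x_k-\bar x)+\zeta_k\big].
\end{equation}
\end{Theorem}

\begin{proof}
Part (i) is Proposition \ref{prop:ric}. Part (iii) follows from Theorem \ref{thm:ham} and Proposition \ref{prop:dec}: the bracket in \eqref{feedback3} is $(\bP x+\zeta)_k=p_k$, and the closed-loop BSDE is linear, so the pair $(x,z)$ from \eqref{H} is its only solution.

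For (ii), let $\eqref{H}'$ denote \eqref{H} with $(Q_3,G_3)$ replaced by $(Q_2,G_2)$. By Proposition \ref{prop:dec}, equations \eqref{phik} and \eqref{zetak} are uniquely solvable, $\eqref{H}'$ has a unique solution $(x^*,z^*,p)$, and $p_k$ is the bracket in \eqref{feedback}. As before, $(x^*,z^*)$ is the unique closed-loop solution. Its drift is $Ax^*-Sp+CL\beta+f$, which gives \eqref{mean}.

The systems \eqref{H} and $\eqref{H}'$ differ only in the matrices applied to $\E x_k-\bar x$, so they have the same solutions with equal means. By Theorem \ref{thm:ham}, it remains to check that $x^*$ has equal means under Assumption \ref{A2}.

System $\eqref{H}'$ consists of $N$ separate, uniquely solvable systems with the same coefficients. If the pairs $(\xi_k,W_k)$ have the same law, then $\xi_k=\Xi(W_k)$ for one Borel map $\Xi$. The solution of the first system, written as a functional of $W_1$ and evaluated at $W_k$, then solves the $k$th. So the $x_k^*$ have the same law. If instead $C=0$ and the $\E\xi_k$ are equal, taking expectations in \eqref{phik} and \eqref{zetak} gives linear ordinary differential equations whose data do not depend on $k$. Then neither do the data of \eqref{mean}.
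\end{proof}

\begin{Remark}\label{rem:game}
Parts (i) and (ii) are the corrected form of \cite[Theorem 3.2]{SS}. Condition \eqref{det} for $i=2$ cannot be weakened, since it is equivalent to the existence of $K$ and $M$. It holds for $i=2,3$ whenever $\Gamma_j=\gamma_jI$ with $\gamma_j\leqslant1$ for $j=0,1$, which includes the numerical example of \cite{SS}.

The equations for $\Sigma,K,\varphi_k$ and formulas \eqref{feedback}--\eqref{mean} agree with those printed there. The other equations contain misprints. In \cite[(3.22), (3.23)]{SS}, $A$ and $A^\top$ should be interchanged, and $M(0)$ needs a minus sign. In \cite[(3.24)]{SS}, the term $q$ needs a plus sign, the factor in front of $\varphi_k-\E\varphi_k$ should be $\Pi$, and the inverse acting on the means should be $(I-MK)^{-1}$.
\end{Remark}

\section{Mean field social optima problem}

For the team we replace \eqref{weights} by
\begin{equation}\label{weights-team}
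\begin{gathered}
Q_3=Q,\qquad Q_2=(I-\Gamma_1)^\top Q(I-\Gamma_1),\\
Q_1=\Big(1-\frac1N\Big)Q_3+\frac1NQ_2,\qquad q=(I-\Gamma_1)^\top Q\eta_1,
\end{gathered}
\end{equation}
and define $G_1,G_2,G_3,g$ likewise from $G,\Gamma_0,\eta_0$. In this section all equations of Section 3 are read with these weights. In the notation $Q_\Gamma=Q\Gamma_1+\Gamma_1^\top Q-\Gamma_1^\top Q\Gamma_1$ of \cite{SS}, we have $Q_1=Q-Q_\Gamma/N$ and $Q_2=Q-Q_\Gamma$, and similarly for $G_\Gamma$.

\begin{Theorem}\label{thm:ham-team}
Let Assumption \ref{A1} hold. Then $u$ is a social optimum if and only if $u=-R^{-1}B^\top p$ for a solution $(x,z,p)\in\mathbb L^3$ of \eqref{H}.
\end{Theorem}

\begin{proof}
Put $e_j=x_j-\Gamma_1x^{(N)}-\eta_1$, with average $e^{(N)}=(I-\Gamma_1)x^{(N)}-\eta_1$. The gradient of $\frac12\sum_j\|e_j\|_Q^2$ with respect to $x_k$ is
$$
Qe_k-\Gamma_1^\top Qe^{(N)}=Q(x_k-x^{(N)})+(I-\Gamma_1)^\top Qe^{(N)},
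$$
which is \eqref{ell}. The initial cost is treated in the same way. So the derivative of $\mathcal J_{soc}$ with respect to $u_k$ is \eqref{derivative}, and as before it equals $\E\int_0^T\langle Ru_k+B^\top p_k,v\rangle\,dt$. The functional $\mathcal J_{soc}$ is quadratic and jointly convex, so $u$ minimizes it exactly when all these derivatives vanish.
\end{proof}

Remark \ref{rem:filter} applies here too and gives \cite[Theorem 4.1]{SS}. The main theorem for the team needs no solvability hypothesis.

\begin{Theorem}\label{thm:team}
Let Assumption \ref{A1} hold. Then the six Riccati equations \eqref{Sigma}--\eqref{Pi}, the BSDEs \eqref{phi} and \eqref{phik}, and the SDEs \eqref{zeta} and \eqref{zetak} have unique solutions on $[0,T]$. For arbitrary terminal values there is exactly one social optimum, and it is given by \eqref{feedback3}. Under Assumption \ref{A2} it is given by \eqref{feedback}, with $\zeta_k$ from \eqref{zetak}, and its mean satisfies \eqref{mean}.
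\end{Theorem}

\begin{proof}
By \eqref{weights-team}, all $Q_i$ and $G_i$ are positive semidefinite. Lemma \ref{lem:ric} therefore solves all six Riccati equations, as in Proposition \ref{prop:ric}(i). The proof of Theorem \ref{thm:game}(ii) and (iii) now applies word for word, with Theorem \ref{thm:ham-team} in place of Theorem \ref{thm:ham}.
\end{proof}

\begin{Remark}\label{rem:team}
This contains the corrected form of \cite[Theorem 4.2]{SS}, without the hypotheses $Q_\Gamma\leqslant0$ and $G_\Gamma\leqslant0$ made there. Three corrections of Remark \ref{rem:game} are again needed: the transposes, the sign of $q$ in the SDE, and the factor $\Pi$. In addition, the term $(K-\Sigma/N)Q_\Gamma$ in the printed BSDE should have the opposite sign.
\end{Remark}

\section{Examples}

Each example has $n=r=1$ and satisfies the hypotheses of \cite[Theorem 3.2]{SS}. The last two also satisfy those of \cite[Theorem 4.2]{SS}. Coefficients and terminal values that are not listed are zero.

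\begin{Example}[The game may have no equilibrium]\label{ex:none}
Take $N=2$, $T=\pi/2$, $B=R=\eta_1=1$, $Q=8$ and $\Gamma_1=3/2$. Then $S=1$, $Q_2=-1$ and $q=2$. The equation for $K$, which is exactly \cite[(3.9)]{SS}, reads $\dot K=-K^2-1$ with $K(T)=0$. Its solution $\tan(T-t)$ blows up at $t=0$.

Moreover, if a Nash equilibrium existed, then taking expectations in \eqref{H} and averaging over the agents would give
$$
\dot{\bar x}=-\bar p,\qquad\dot{\bar p}=\bar x+2,\qquad\bar p(0)=0,\qquad\bar x(\pi/2)=0.
$$
The first three conditions imply $\bar x(t)=c\cos t-2$ for some constant $c$. This contradicts the fourth.
\end{Example}

\begin{Example}[Identically distributed terminal values are not enough]\label{ex:iid}
Take $N=2$, $T=1$, $B=C=R=G=1$ and $\Gamma_0=-1$, with $\xi_1=W_1(1)$ and $\xi_2=-W_2(1)$. These are independent standard normal variables. We have $(G_2,G_3)=(3,\frac32)$ for the game and $(G_2,G_3)=(4,1)$ for the team. By Proposition \ref{prop:ric} and Theorems \ref{thm:game}(iii) and \ref{thm:team}, each problem has exactly one solution.

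Here $\Sigma_i(t)=e^{1-t}-1$ for all $i$, $\varphi_1(t)=W_1(t)+t-1$ and $\varphi_2(t)=-(W_2(t)+t-1)$. From $x(0)=\bS(0)p(0)+\varphi(0)$ and $p(0)=-\bG x(0)$ we get
$$
x_1(0)=-x_2(0)=-\frac1{1+(e-1)G_3}.
$$
So the means are not equal, contrary to \cite[Lemma 3.1]{SS}. The feedback \eqref{feedback} produces the same expression with $G_2$ in place of $G_3$. It is therefore neither a Nash equilibrium nor a social optimum.
\end{Example}

\begin{Example}[Pointwise positivity of $R$ is not enough]\label{ex:R}
Take $B=1$, $R(t)=T-t$ for $t<T$, and $R(T)=1$. The equation for $\Sigma$ is $\dot\Sigma=-1/(T-t)$ with $\Sigma(T)=0$, which has no solution.
\end{Example}

\section{Conclusion}

The backward LQ game and team lead to the same Hamiltonian system with different weights. Under Assumption \ref{A1}, Lemma \ref{lem:ric} solves the Riccati equations with positive semidefinite weights, and the identities \eqref{key} and \eqref{diff} decouple the system. This settles the team problem for all terminal values, and the game under condition \eqref{det} for $i=2,3$. For symmetric terminal values the game needs that condition only for $i=2$, and in both problems we recover the corrected formulas of \cite{SS}. Lemma \ref{lem:ric} uses the signs of the weights, so it does not replace the limiting argument of \cite{SWX} for indefinite problems.

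\end{document}
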